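\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{A One-Parameter Limit for Stable Matchings with Full Assignment, Imperfect Transfers and Pair-Specific Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study markets with $N$ men, $N$ women, finitely many types and no option to stay single, in which each pair independently draws its own set of feasible utilities. Transfers may be perfect, imperfect or impossible. We assume that $N$ times the probability that a pair can attain given utilities converges to a continuous, strictly decreasing function of full range. We introduce a limit system for the distributions of outside offers and prove that it has exactly one solution for each value of a scalar normalization. With probability tending to one, every stable outcome in which the median payoff of a reference type lies in a fixed bounded interval has match frequencies close to those of one of these solutions. If Pareto frontiers are strictly decreasing and satisfy growth and smoothness conditions, then, conversely, every solution is approached by an exactly stable outcome. In a two-type example arbitrarily close to transferable utility, the stable matchings of a single large market range from almost perfect positive sorting to almost perfect negative sorting.
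\end{abstract}

\section{Introduction}

This paper describes the stable matchings of a large market in which everybody must be matched and utility need not be perfectly transferable. Chen, Choo, Galichon and Weber (2023, CCGW hereafter) model such a market by the system
\begin{equation}\label{eq:ccgw}
\mu_{xy}=\widetilde M_{xy}(a_x,b_y),\qquad \sum_y\mu_{xy}=n_x,\qquad \sum_x\mu_{xy}=m_y .
\end{equation}
Here $\mu_{xy}$ is the mass of couples of types $x$ and $y$, $\widetilde M$ is a matching function, and $a_x,b_y$ are fixed effects. Because the two sides have equal mass, one equation is redundant. CCGW show that there is one solution for each value $K$ of a normalization, and they observe that with imperfect transfers $K$ can affect who matches with whom.

Two questions remain. First, the known derivation of \eqref{eq:ccgw} under imperfect transfers assumes separability: a person's taste shocks depend on the partner's type and not on the partner. What replaces \eqref{eq:ccgw} when every potential couple has its own match quality? Second, in such a market there are $N^2$ shocks and $2N$ individual payoffs. Does one scalar still account for all the indeterminacy in aggregate sorting, and does each of its values occur?

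Let $M_{xy}(u,v)/N$ be, asymptotically, the probability that a man of type $x$ and a woman of type $y$ can attain the utilities $(u,v)$. We show that the fixed effects are replaced by distribution functions $F_x$ and $G_y$, which solve
\begin{equation}\label{eq:system}
\begin{aligned}
F_x(u)&=\exp\Big(-\sum_y m_y\int M_{xy}(u,v)\,dG_y(v)\Big),\\
G_y(v)&=\exp\Big(-\sum_x n_x\int M_{xy}(u,v)\,dF_x(u)\Big),
\end{aligned}
\end{equation}
and that match frequencies are given by
\begin{equation}\label{eq:mu}
\mu_{xy}[F,G]=n_xm_y\iint M_{xy}(u,v)\,dF_x(u)\,dG_y(v).
\end{equation}

{\bf Contributions.}
Throughout, there are finitely many types, pairs are independent, and $M$ has the shape that CCGW require of a matching function. We prove three results.

First, system \eqref{eq:system} has exactly one solution for each value $K$ of the median of a reference type (theorem \ref{thm:limit}). The solutions are ordered, and their match frequencies form a continuous curve $K\mapsto\mu(K)$.

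Second, with high probability, \emph{every} stable outcome of the finite market whose reference median lies in a fixed bounded interval has match frequencies near this curve (theorem \ref{thm:all}). No further assumption on the feasible sets is needed. The result covers transferable, imperfectly transferable and non-transferable utility (TU, ITU and NTU), and the limit depends on the transfer technology and the shocks only through $M$.

Third, if frontiers are strictly decreasing and satisfy growth and smoothness conditions, every point of the curve is approached by an exactly stable outcome (theorem \ref{thm:attain}). The normalization then indexes stable matchings that coexist in one realized market. Corollary \ref{cor:sorting} shows that they can differ as much as the margins allow.

{\bf Related Literature.}
Separable matching models originate with Choo and Siow (2006) and were extended to ITU by Galichon, Kominers and Weber (2019). Chiappori, Nguyen and Salani\'e (2026) examine, under TU, the consequences of wrongly assuming separability.

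Pair-specific shocks have mostly been studied at the two extremes of transferability. Under NTU, Dagsvik (2000) and Menzel (2015) obtain a unique aggregate matching in markets where outside options leave many agents single. Balanced NTU markets have many stable matchings. Pittel (1992) showed that under uniform preferences the average ranks of the two sides lie near a hyperbola. The closest work to ours is Ashlagi, Braverman and Zhao (2023). They show that in balanced NTU markets with logit preferences, one global parameter determines the welfare distribution in every stable matching. They allow each agent to have a different type and they treat all stable matchings, but their analysis is specific to logit preferences without transfers.

Under TU with one type, the model is the random assignment problem, and \eqref{eq:system} has the form of the cavity equation of M\'ezard and Parisi (1985), Aldous (2001) and W\"astlund (2012). Their kernels vanish on a half-plane and fall outside our assumptions. The proofs in that literature rely on the optimization of a total cost, which has no counterpart under ITU. In the standard TU and NTU specifications our curve reduces to a point (section \ref{sec:appl}). It is between these extremes that aggregate sorting becomes indeterminate.

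Several ideas in the proofs come from earlier work. The uniqueness argument adapts to distribution functions the lattice arguments of Demange and Gale (1985), Berry, Gandhi and Haile (2013) and CCGW. Union bounds over stable matchings go back to Knuth (1976) and are central in Ashlagi, Braverman and Zhao (2023). Karp (1987) analyzed random assignments through their tight dual constraints. We count by the method of types (Csisz\'ar, 1998). Prices that work whatever one agent chooses appear in fair division (Woodall, 1980; Asada et al., 2018). Our main device is a count of second-price descriptions of stable matchings, in which the balance condition reduces the exponential rate to a relative entropy.

{\bf Organization of the paper.}
Section \ref{sec:frame} presents the market and solves the limit system. Section \ref{sec:large} relates the two. Section \ref{sec:appl} gives applications and section \ref{sec:concl} concludes. Appendix \ref{app:add} states four auxiliary propositions, and appendix \ref{app:proofs} contains all proofs.

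\section{General Framework}\label{sec:frame}

Let $\cX$ and $\cY$ be finite sets of types, with positive masses satisfying $\sum_xn_x=\sum_ym_y=1$. Market $N$ has $N$ men $i$ with types $x_i$ and $N$ women $j$ with types $y_j$. The numbers of agents of each type satisfy $N_x/N\to n_x$ and $N_y/N\to m_y$.

Each pair $(i,j)$ has a random \emph{feasible set} $\cF_{ij}\subseteq\R^2$. This set is closed, and with any point it contains all coordinatewise smaller points. The $N^2$ sets are independent, and the law of $\cF_{ij}$ depends only on $N$, $x_i$ and $y_j$. For a pair of types $(x,y)$, write
\[
P^N_{xy}(u,v)=\Pr\big((u,v)\in\cF_{ij}\big).
\]

\begin{assumption}\label{ass:M}
For all $x,y,u,v$ we have $NP^N_{xy}(u,v)\to M_{xy}(u,v)$, where $M_{xy}:\R^2\to(0,\infty)$

$(i)$ is continuous,

$(ii)$ is strictly decreasing in each argument, and

$(iii)$ tends to $0$ as either argument tends to $+\infty$, and to $+\infty$ as either argument tends to $-\infty$, the other being fixed.
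\end{assumption}

Conditions $(i)$--$(iii)$ say that $(a,b)\mapsto M_{xy}(-a,-b)$ satisfies assumption 3 of CCGW. Utilities are thus measured on a scale at which each agent has a bounded expected number of relevant partners.

\begin{definition}[Stable outcome]
An outcome consists of a bijection $\sigma$ from women to men and of payoff vectors $u,v\in\R^N$. It is stable if $(u_{\sigma(j)},v_j)\in\cF_{\sigma(j)j}$ for every $j$, and no set $\cF_{ij}$ contains a point $(u',v')$ with $u'>u_i$ and $v'>v_j$.
\end{definition}

For an outcome, let $\hat\mu_{xy}$ be the number of couples of types $(x,y)$ divided by $N$. Let $\hat F_x$ be the empirical distribution function of the payoffs of men of type $x$. We fix a reference type $0\in\cX$, which has $N_0$ men. The \emph{normalization} $\psi(u)$ is their median payoff, defined as the $\lceil N_0/2\rceil$-th smallest. A statement holds \emph{with high probability} (w.h.p.) if it holds on an event whose probability tends to one as $N\to\infty$.

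\subsection{The Limit System}

For families of distribution functions $F=(F_x)$ and $G=(G_y)$, define the possibly infinite quantities
\[
A_y[F](v)=\sum_xn_x\int M_{xy}(u,v)\,dF_x(u),\qquad B_x[G](u)=\sum_ym_y\int M_{xy}(u,v)\,dG_y(v).
\]

\begin{definition}[Limit equilibrium]
A limit equilibrium is a pair $(F,G)$ of families of continuous distribution functions that solves \eqref{eq:system}, that is, $F_x=e^{-B_x[G]}$ and $G_y=e^{-A_y[F]}$ for all $x$ and $y$.
\end{definition}

To interpret this, suppose that each woman of type $y$ holds an outside offer drawn from $G_y$. The number of women with whom a man of type $x$ can get more than $u$, while matching their offers, is then Poisson with mean $B_x[G](u)$. So $F_x$ is the law of his best offer.

Tonelli's theorem gives, for any $F$ and $G$, the \emph{balance identity}
\begin{equation}\label{eq:balance}
\sum_xn_x\int B_x[G]\,dF_x=\sum_{x,y}\mu_{xy}[F,G]=\sum_ym_y\int A_y[F]\,dG_y .
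\end{equation}
Every continuous distribution function satisfies $\int(-\log F_x)\,dF_x=1$. In a limit equilibrium, the matrix \eqref{eq:mu} therefore has margins $n$ and $m$.

\subsection{Existence and Uniqueness}

\begin{theorem}\label{thm:limit}
Let $M$ satisfy conditions $(i)$--$(iii)$ of assumption \ref{ass:M}. For every $K\in\R$ there is exactly one limit equilibrium $(F^K,G^K)$ with $F^K_0(K)=1/2$. If $K<K'$, then $F^K\ge F^{K'}$ and $G^K\le G^{K'}$ pointwise. The matrix $\mu(K)=\mu[F^K,G^K]$ is continuous in $K$.
\end{theorem}
\begin{proof}
See appendix \ref{pf:limit}.
\end{proof}

Raising $K$ thus improves the offers of all men and worsens those of all women, in the sense of stochastic dominance. Every limit equilibrium has a median, so the theorem lists all of them.

\section{Stable Matchings in Large Markets}\label{sec:large}

\subsection{Stable Matchings Lie Near the Curve}

\begin{theorem}\label{thm:all}
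Suppose assumption \ref{ass:M} holds. For every $R>0$ there is $R'$ such that, for every $\epsilon>0$, the following holds w.h.p. For every stable outcome with $|\psi(u)|\le R$ there is $K\in[-R',R']$ such that
\[
|\hat\mu_{xy}-\mu_{xy}(K)|\le\epsilon\quad\text{and}\quad \hat F_x\ge F^K_x-\epsilon\qquad\text{for all }x,y.
\]
\end{theorem}
\begin{proof}
See appendix \ref{pf:all}.
\end{proof}

One matching can be supported by many payoff vectors, so $K$ need not equal $\psi(u)$. The second inequality says that $F^K$ bounds the men's payoffs from above.

The idea of the proof is as follows. Keep the matching fixed, and adjust payoffs until each woman receives only the best bid of a man other than her husband. After rounding, the resulting description is a product of independent events, one for each woman. We sum their probabilities over all descriptions with a given empirical distribution $\pi$. The sum is essentially $\exp(-N\sum\pi\log(\pi/q))$ for an explicit measure $q$ built from $\pi$. Balance shows that $q$ has mass at most one, up to a small error. Hence only descriptions with $\pi\approx q$ occur, and $\pi=q$ is a form of \eqref{eq:system}. To keep the adjustment from sending payoffs to infinity, we cap the claims of a small block of men.

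\subsection{Every Point of the Curve Is Attained}

\begin{assumption}\label{ass:smooth}
There are numbers $L=L_N\ge1$ with $L=O(N^{1/10})$ such that$:$

$(i)$ $\cF_{ij}=\{(u,v):u\le\cU_{ij}(v)\}$ for a decreasing homeomorphism $\cU_{ij}$ of $\R$, with inverse $\cV_{ij}$. W.h.p., $|\cU_{ij}(t)|$ and $|\cV_{ij}(t)|$ are at most $L(1+|t|)$ for all $i,j,t$.

$(ii)$ $P^N_{xy}$ is continuously differentiable with negative partial derivatives, and $\log(-\partial_uP^N_{xy})$ and $\log(-\partial_vP^N_{xy})$ are $L$-Lipschitz in each argument.
\end{assumption}

\begin{theorem}\label{thm:attain}
Suppose assumptions \ref{ass:M} and \ref{ass:smooth} hold. For every $K\in\R$ and $\epsilon>0$, w.h.p.\ the market has a stable outcome with $\psi(u)=K$ and
\[
|\hat\mu_{xy}-\mu_{xy}(K)|\le\epsilon,\qquad \sup_t|\hat F_x(t)-F^K_x(t)|\le\epsilon\qquad\text{for all }x,y.
\]
\end{theorem}
\begin{proof}
See appendix \ref{pf:attain}.
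\end{proof}

This outcome matches every agent and has no blocking pair. We construct it by setting one woman aside and finding payoffs at which the other women can be matched whichever man she picks. Her choice then alters the matching along a single chain, which we show to have length $o(N)$.

Since $\mu(\cdot)$ is continuous, we can apply theorem \ref{thm:attain} to a finite net of values of $K$. Under both assumptions, the match frequencies of the stable outcomes with $|\psi(u)|\le R$ therefore approximate the whole arc $\{\mu(K):|K|\le R\}$, and they stay near the arc $\{\mu(K):|K|\le R'\}$.

\section{Applications}\label{sec:appl}

\noindent\textbf{a) ITU with a couple-specific match quality.}
Let $D_{xy}$ be a distance-to-frontier function as in Galichon, Kominers and Weber (2019), so that $D_{xy}(u+t,v+t)=D_{xy}(u,v)+t$. Assume that it is $C^2$, with bounded second derivatives and with first derivatives bounded below by a positive constant. Both partners enjoy an additional match quality $\theta_{ij}$, which is i.i.d.\ standard logistic. If utilities are measured net of $\log N$, then
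\[
\cF_{ij}=\{(u,v):D_{xy}(u,v)\le\theta_{ij}-\log N\},\qquad P^N_{xy}=\frac1{1+Ne^{D_{xy}}}.
\]
Assumption \ref{ass:M} holds with $M_{xy}=e^{-D_{xy}}$. Assumption \ref{ass:smooth} holds with $L=O(\log N)$, because the logistic log-density is $1$-Lipschitz and $\max|\theta_{ij}|\le3\log N$ w.h.p. All three theorems apply, and
\[
\mu_{xy}(K)=n_xm_y\,\mathbb E\,e^{-D_{xy}(U_x,V_y)},\qquad U_x\sim F^K_x\text{ and }V_y\sim G^K_y\text{ independent}.
\]
Up to the factor $n_xm_y$, this is the matching function of example c) in CCGW, averaged over random effects whose laws are determined in equilibrium.

\medskip
\noindent\textbf{b) TU and NTU.}
Let $\theta_{ij},\xi_{ij},\xi'_{ij}$ be independent standard Gumbel variables, and let $\Phi_{xy}=\alpha_{xy}+\gamma_{xy}$. Consider the two specifications
\[
\{u+v\le\Phi_{xy}+\theta_{ij}-\log N\}\quad\text{and}\quad\{u\le\alpha_{xy}+\xi_{ij}-\tfrac12\log N,\ v\le\gamma_{xy}+\xi'_{ij}-\tfrac12\log N\}.
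\]
Both satisfy assumption \ref{ass:M} with $M_{xy}=e^{\Phi_{xy}-u-v}$. Formula \eqref{eq:mu} then factors as $\mu_{xy}=\exp(\Phi_{xy}+a_x+b_y)$. Only one matrix of this form has the required margins (Sinkhorn, 1967), so the curve is a point. Theorem \ref{thm:all} thus justifies the full-assignment Dagsvik--Menzel formula in example b) of CCGW, for stable outcomes with bounded normalization.

\medskip
\noindent\textbf{c) Sorting near TU.}
In example a), take two types of equal mass on each side and
\[
D_{xy}(u,v)=\lambda_{xy}u+(1-\lambda_{xy})v,\qquad \lambda_{xy}=\begin{cases}\lambda&\text{if }x=y,\\ \lambda'&\text{if }x\ne y.\end{cases}
\]

\begin{corollary}\label{cor:sorting}
Let $0<\lambda\le\lambda'<1$ and $\epsilon>0$.

$(i)$ If $\lambda=\lambda'$, then w.h.p.\ the share of same-type couples is within $\epsilon$ of $1/2$ in every stable outcome.

$(ii)$ If $\lambda<\lambda'$, then w.h.p., for every $s\in[0,1]$, the market has a stable outcome in which this share is within $\epsilon$ of $s$.
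\end{corollary}
\begin{proof}
See appendix \ref{pf:sorting}.
\end{proof}

In this example, any fixed difference between the two rates of transfer leaves stability with no prediction about aggregate sorting until the level of payoffs is known.

\section{Conclusion}\label{sec:concl}

In large markets with full assignment and independent pair-specific shocks, one scalar describes the aggregate sorting of all stable outcomes with bounded normalization. Under assumption \ref{ass:smooth}, each value of that scalar occurs. The normalization of CCGW therefore keeps its role without separability, provided that fixed effects are replaced by the distributions in \eqref{eq:system}. Our results give no rate of convergence. They also do not describe outcomes whose normalization diverges with $N$, such as the extreme stable matchings of an NTU market.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
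\item Aldous, D. (2001). The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures \& Algorithms} 18, 381--418.
\item Asada, M., F. Frick, V. Pisharody, M. Polevy, D. Stoner, L. H. Tsang and Z. Wellner (2018). Fair division and generalizations of Sperner- and KKM-type results. \emph{SIAM Journal on Discrete Mathematics} 32, 591--610.
\item Ashlagi, I., M. Braverman and G. Zhao (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.
\item Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2087--2111.
\item Chen, L., E. Choo, A. Galichon and S. Weber (2023). Existence of a competitive equilibrium with substitutes, with applications to matching and discrete choice models. arXiv preprint.
\item Chiappori, P.-A., D. L. Nguyen and B. Salani\'e (2026). The econometrics of matching with transferable utility: A progress report. arXiv:2604.16127.
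\item Choo, E. and A. Siow (2006). Who marries whom and why. \emph{Journal of Political Economy} 114, 175--201.
\item Csisz\'ar, I. (1998). The method of types. \emph{IEEE Transactions on Information Theory} 44, 2505--2523.
\item Dagsvik, J. (2000). Aggregation in matching markets. \emph{International Economic Review} 41, 27--58.
\item Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53, 873--888.
\item Galichon, A., S. D. Kominers and S. Weber (2019). Costly concessions: An empirical framework for matching with imperfectly transferable utility. \emph{Journal of Political Economy} 127, 2875--2925.
\item Karp, R. (1987). An upper bound on the expected cost of an optimal assignment. In \emph{Discrete Algorithms and Complexity}, Academic Press, 1--4.
\item Knuth, D. (1976). \emph{Mariages stables}. Presses de l'Universit\'e de Montr\'eal.
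\item Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83, 897--941.
\item M\'ezard, M. and G. Parisi (1985). Replicas and optimization. \emph{Journal de Physique Lettres} 46, 771--778.
\item Pittel, B. (1992). On likely solutions of a stable marriage problem. \emph{Annals of Applied Probability} 2, 358--401.
\item Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly} 74, 402--405.
\item W\"astlund, J. (2012). Replica symmetry of the minimum matching. \emph{Annals of Mathematics} 175, 1061--1091.
\item Woodall, D. (1980). Dividing a cake fairly. \emph{Journal of Mathematical Analysis and Applications} 78, 233--247.
\end{list}}

\appendix

\section{Additional Results}\label{app:add}

Assumption \ref{ass:M} is in force. We write
\[
\underline M=\min_{x,y}M_{xy},\qquad \overline M=\max_{x,y}M_{xy},\qquad M^N_{xy}=-N\log(1-P^N_{xy}).
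\]
The functions $M^N_{xy}$ are monotone and $M_{xy}$ is continuous, so $M^N_{xy}\to M_{xy}$ uniformly on compact sets. Let $\Lambda(t)=\int_0^t(-\log s)\,ds$, an increasing homeomorphism of $[0,1]$, and let $\Ent(t)=-t\log t-(1-t)\log(1-t)$.

The first proposition says that one-sided inequalities suffice to identify a limit equilibrium.

\begin{proposition}\label{prop:closure}
Let $F,G$ be families of distribution functions, not assumed continuous, with $F_x\le e^{-B_x[G]}$ and $G_y\le e^{-A_y[F]}$ on dense sets. Let $\nu$ be a matrix with total sum one and $\nu\le\mu[F,G]$. Then $(F,G)$ is a limit equilibrium and $\nu=\mu[F,G]$.
\end{proposition}

The second gives elementary bounds for the finite market.

\begin{proposition}\label{prop:apriori}
Fix $u,v\in\R$ and $\alpha,\beta,R,\epsilon>0$.

$(i)$ W.h.p., at most $2N\overline M(u,v)$ pairs have $(u,v)\in\cF_{ij}$.

$(ii)$ If $\alpha\beta\underline M(u,v)>2$, then w.h.p.\ any set of at least $\alpha N$ men and any set of at least $\beta N$ women contain a pair with $(u,v)\in\cF_{ij}$.

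$(iii)$ There is $C=C(R,\epsilon)$ such that w.h.p., in every stable outcome whose normalization lies in $[-R,R]$, at most $\epsilon N$ agents have payoffs outside $[-C,C]$.
\end{proposition}

We now define the objects to be counted. Fix $N$, positive integers $T$ and $1/\eta$, and the grid $\Gamma=\eta\Z\cap[-T,T]$. Fix a \emph{cap} $\kappa\in\Gamma$ and a set $S$ of men of type $0$. We require the functions $M^N_{xy}$ to be finite on $[-T-2,T+2]^2$ and, for some $\omega\in(0,1]$, to satisfy
\begin{equation}\label{eq:grid}
M^N_{xy}(u-\eta,v-\eta)\le(1+\omega)M^N_{xy}(u,v)+\omega\qquad\text{for }|u|,|v|\le T+1 .
\end{equation}
By convention, $M^N_{xy}(\infty,v)=0$ and the point $(\infty,v)$ is never feasible.

\begin{definition}[Diagram]
A diagram consists of$:$

$(i)$ a set $J$ of active women, with labels $b_j\in\Gamma;$

$(ii)$ distinct husbands $\sigma(j)$ for $j\in J$, with labels $a_{\sigma(j)}\in\Gamma$, all other men having the label $a_i=\infty;$

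$(iii)$ for each $j\in J$, a man $\rho(j)\ne\sigma(j)$, called the rival at $j$.

\noindent The claim of man $i$ is $c_i=\min(a_i,\kappa)$ if $i\in S$, and $c_i=a_i$ otherwise. A chain is a sequence of distinct men in which each man is followed by the rival at his wife.
\end{definition}

Diagrams are deterministic objects. Given a diagram, set
\begin{gather*}
\Delta^1_{xy}(a,b)=M^N_{xy}(a-\eta,b)-M^N_{xy}(a,b),\qquad \Delta^2_{xy}(a,b)=M^N_{xy}(a,b)-M^N_{xy}(a,b+\eta),\\
H_y(v)=\frac1N\sum_iM^N_{x_iy}(c_i,v),\qquad G^N_y=e^{-H_y},\qquad g_y(b)=\big(H_y(b)-H_y(b+\eta)\big)G^N_y(b+\eta).
\end{gather*}
Omitting the type subscripts, the \emph{weight} of the diagram is
\[
w=\prod_{j\in J}\frac{\Delta^1(a_{\sigma(j)},b_j)}N\cdot\frac{\Delta^2(c_{\rho(j)},b_j)}N\cdot G^N(b_j+\eta).
\]

The men of $S$ form a group $*$, with $M^N_{*y}=M^N_{0y}$. The other men are grouped by type. For a group $x\in\cX\cup\{*\}$, let $NE_x(a)$ be the number of its men with $c_i\le a$. Let $N\pi(x,y,a,b)$ be the number of active women of type $y$ and label $b$ whose husband has group $x$ and label $a$. We call the measure $\pi$ the \emph{profile}, and we define
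\[
q(x,y,a,b)=\frac{N_y}N\,E_x(a)\,\Delta^1_{xy}(a,b)\,g_y(b),\qquad I=\sum_{x,y,a,b}\Big(\pi\log\frac\pi q-\pi+q\Big).
\]
Each term of $I$ is nonnegative. Given $S$ and $\kappa$, the profile determines $E$, $H$, $q$ and $I$.

\begin{proposition}\label{prop:count}
$(i)$ In every diagram, for all $y$ and $v$,
\[
\sum_{x,a}\sum_{b\le v}q(x,y,a,b)\le\frac{N_y}N\Big(\Lambda\big(G^N_y(v+\eta)\big)+10\omega\Big).
\]
The differences $g_y(b)-\big(G^N_y(b+\eta)-G^N_y(b)\big)$ are nonnegative and sum over $b\in\Gamma$ to at most $2\omega$. Moreover $\|\pi-q\|_1\le5\sqrt I$.

$(ii)$ Suppose $|\Gamma|^2\log N=o(N)$. Let $\epsilon\le1/2$ and $s,\beta\ge0$. The diagrams with at most $\epsilon N$ inactive women, with $I\ge s$, and with a chain of at least $\beta N$ men have total weight at most
\[
\exp\Big(N\big(2\Ent(\epsilon)+\epsilon+10\omega-s-\beta^2/2+o(1)\big)\Big),
\]
where $o(1)$ depends only on $N$, $|\Gamma|$ and the numbers of types.
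\end{proposition}

\begin{proposition}\label{prop:limit}
Consider a sequence of diagrams along which $N,T\to\infty$, $|J|/N\to1$, and $\eta$, $\omega$, $|S|/N$ and $I$ tend to zero. Suppose that the profiles are tight. Then there are a subsequence and a limit equilibrium $(F,G)$ such that, for all $x\in\cX$ and $y\in\cY$,
\[
E_x\to n_xF_x\ \text{ uniformly},\qquad\sum_{a,b}\pi(x,y,a,b)\to\mu_{xy}[F,G].
\]
\end{proposition}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:closure}}

By monotone convergence, $A_y[F]$ and $B_x[G]$ are right-continuous, so the assumed inequalities hold everywhere. The quantile function satisfies $F_x(F_x^{-1}(t))\ge t$. Hence $\int(-\log F_x)\,dF_x\le1$, with equality only if $F_x$ is continuous. By \eqref{eq:balance},
\[
1\le\sum_{x,y}\mu_{xy}[F,G]=\sum_xn_x\int B_x[G]\,dF_x\le\sum_xn_x\int(-\log F_x)\,dF_x\le1 .
\]
Therefore $\nu=\mu[F,G]$, each $F_x$ is continuous, and $F_x=e^{-B_x[G]}$ holds $dF_x$-almost everywhere.

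Suppose $F_x(u)<t<1$. The set $\{u':F_x(u)<F_x(u')<t\}$ has positive measure, so it contains a point $u'>u$ of equality. Then $e^{-B_x[G](u)}\le e^{-B_x[G](u')}<t$. Letting $t\downarrow F_x(u)$ gives equality at $u$. If $F_x(u)=1$, equality is immediate. The same argument applies to $G$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}

\underline{Step 1: order and uniqueness.}
By Tonelli's theorem,
\[
A_y[F](v)=\sum_xn_x\int F_x(u)\,\big(-d_uM_{xy}(u,v)\big),
\]
and the measure $-d_uM_{xy}(\cdot,v)$ charges every interval. So $A$ is nondecreasing in $F$. If $F\le F'$ are continuous and distinct, then $A_y[F](v)<A_y[F'](v)$ whenever the left side is finite. The same holds for $B$.

Let $(F,G)$ and $(F',G')$ be limit equilibria. Put $F^\wedge=\min(F,F')$ and $G^\vee=\max(G,G')$. Monotonicity gives $B_x[G^\vee]\ge-\log F^\wedge_x$ and $A_y[F^\wedge]\le-\log G^\vee_y$. By \eqref{eq:balance},
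\[
1\le\sum_xn_x\int B_x[G^\vee]\,dF_x^\wedge=\sum_ym_y\int A_y[F^\wedge]\,dG^\vee_y\le1 .
\]
Hence at some $(y,v)$ we have $A_y[F^\wedge](v)=\min(A_y[F](v),A_y[F'](v))<\infty$. Say the minimum is $A_y[F](v)$. Strict monotonicity forces $F^\wedge=F$. Thus $F\le F'$, and therefore $G\ge G'$. If $F\ne F'$, strict monotonicity gives $G\ne G'$, and then $F_x(u)<F'_x(u)$ wherever $F'_x(u)>0$.

So limit equilibria are totally ordered, and at most one has $F_0(K)=1/2$. Since $F_0$ is strictly increasing where it is positive, they are ordered by their medians as stated.

\underline{Step 2: compactness.}
Let $M^k$ be functions satisfying $(i)$--$(iii)$ that agree with $M$ on $[-k,k]^2$. Let $(F^k,G^k)$ be limit equilibria for $M^k$, with $F^k_0(K_k)=1/2$ and $K_k\to K$. We claim that a subsequence converges to a limit equilibrium for $M$ with $F_0(K)=1/2$, and that the match frequencies converge as well.

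Let $\nu^k$ be the probability measure $n_xm_yM^k_{xy}\,dF^k_x\,dG^k_y$ on $\cX\times\cY\times\R^2$, with real coordinates $U$ and $V$. Then
\[
\nu^k(x,\,U\le u)=n_x\Lambda(F^k_x(u)),\qquad \nu^k(y,\,V\le v)=m_y\Lambda(G^k_y(v)).
\]
For fixed $(u,v)$, large $k$, and all $x,y$,
\begin{gather}
-\log G^k_y(v)\ge n_xF^k_x(u)\underline M(u,v),\qquad-\log F^k_x(u)\ge m_yG^k_y(v)\underline M(u,v),\label{eq:low}\\
\nu^k(U>u,\,V>v)\le\overline M(u,v).\label{eq:up}
\end{gather}
Take $R\ge\sup|K_k|$. Since $F^k_0(R)\ge1/2$, \eqref{eq:low} controls the lower tail of $V$. Since $\nu^k(U>-R)\ge n_0(1-\Lambda(1/2))$, \eqref{eq:up} yields a $C$ for which $\max_yG^k_y(C)$ stays bounded away from zero. Then \eqref{eq:low} controls the lower tail of $U$. Finally \eqref{eq:up} controls both upper tails.

Thus $\nu^k$, $F^k$ and $G^k$ are tight. Pass to weak limits $F,G$ and to a limit $\nu$ of the match frequencies. Multiplying $M$ by compactly supported cutoffs shows that $F_x\le e^{-B_x[G]}$ and $G_y\le e^{-A_y[F]}$ at continuity points. Tightness of $\nu^k$ gives $\nu\le\mu[F,G]$. Proposition \ref{prop:closure} now applies. As $F_0$ is continuous, the convergence is uniform, and $F_0(K)=1/2$.

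\underline{Step 3: existence and continuity.}
Let $\bar u,\bar v$ be the projections of $u,v$ on $[-k,k]$, and put
\[
M^k_{xy}(u,v)=M_{xy}(\bar u,\bar v)\,e^{\bar u-u+\bar v-v}.
\]
For some $c\in(0,1)$ we have $ce^{-u-v}\le M^k_{xy}\le c^{-1}e^{-u-v}$. The functions $\log M^k_{xy}(\cdot,v)$ have a common modulus of continuity $\varpi$, and we may take $\varpi(t)\ge t$.

Let $\mathcal K$ be the set of families $f=(f_x)$ of nonincreasing functions with modulus $\varpi$ and
\[
|f_x(u)+u|\le|K|+2\log(1/c)+1.
\]
This set is nonempty, convex, and compact for locally uniform convergence. For $f\in\mathcal K$, put $F_x=\exp(-e^{f_x})$ and $G_y=e^{-A_y[F]}$, and define
\[
f'_x=\log\big(\vartheta B_x[G]\big),\qquad\vartheta=\frac{\log2}{B_0[G](K)},
\]
where $A$ and $B$ are computed from $M^k$. The bounds on $M^k$ give $f'\in\mathcal K$. The lower tails of $F$ and $G$ are doubly exponential, uniformly on $\mathcal K$, so $f\mapsto f'$ is continuous by uniform integrability.

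The Schauder--Tychonoff theorem yields a fixed point. It satisfies $F_x=e^{-\vartheta B_x[G]}$ and $F_0(K)=1/2$. The right side of \eqref{eq:balance} equals $1$ and the left side equals $1/\vartheta$, so $\vartheta=1$. We have found a limit equilibrium for $M^k$, and step 2 gives one for $M$. Step 2 with $M^k=M$, together with uniqueness, shows that $\mu(K)$ is continuous. \qed

\subsection{Proof of Proposition \ref{prop:apriori}}

Part $(i)$ follows from Chebyshev's inequality. In part $(ii)$, the probability of failure is at most $4^N\exp(-(1+o(1))N\alpha\beta\underline M(u,v))$, which tends to zero.

For part $(iii)$, let $\alpha=n_0/5$ and choose large constants $C_1,\dots,C_4$ in turn. At least $\alpha N$ men have $u_i\le R$. By $(ii)$ at $(R+1,-C_1)$ and stability, fewer than $\epsilon N/6$ women have $v_j<-C_1$.

At least $2\alpha N$ men have $u_i\ge-R$. By $(i)$ at $(-R,C_2)$, at least $\alpha N$ of their wives have $v_j<C_2$. By $(ii)$ at $(-C_3,C_2)$ and stability, fewer than $\epsilon N/6$ men have $u_i<-C_3$.

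Finally apply $(i)$ at $(C_4,-C_1)$ and at $(-C_3,C_4)$. Apart from the spouses of the agents just counted, at most $\epsilon N/3$ agents have payoffs above $C_4$. \qed

\subsection{Proof of Proposition \ref{prop:count}}

\underline{Part $(i)$.}
Fix $y$ and $b\in\Gamma$. Write $h=H_y(b+\eta)$, $d=H_y(b)-h$ and
\[
\Delta G=G^N_y(b+\eta)-G^N_y(b)=e^{-h}(1-e^{-d}).
\]
Telescoping in $a$ and using \eqref{eq:grid},
\[
\sum_{x,a}E_x(a)\Delta^1_{xy}(a,b)\le\frac1N\sum_iM^N_{x_iy}(c_i-\eta,b)\le h+\omega(1+h).
\]
The second inequality also gives $d\le\omega(1+h)$. Since $1-e^{-d}\le d\le(1+d)(1-e^{-d})$,
\[
\Delta G\le g_y(b)\le\big(1+\omega(1+h)\big)\Delta G .
\]
It follows that
\[
\sum_{x,a}q(x,y,a,b)\le\frac{N_y}N\big(h+2\omega(1+h)^2\big)\Delta G.
\]
We have $h\le-\log t$ on the interval $[G^N_y(b),G^N_y(b+\eta)]$, which has length $\Delta G$. Sum over $b$, using $\int_0^1(1-\log t)\,dt=2$ and $\int_0^1(1-\log t)^2\,dt=5$. This gives the first two assertions, and in particular
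\begin{equation}\label{eq:mass}
\textstyle\sum q\le1+10\omega .
\end{equation}
The third assertion follows from $\sum(\sqrt\pi-\sqrt q)^2\le I$ and the Cauchy--Schwarz inequality.

\underline{Part $(ii)$.}
Fix the profile, the set $J$ and the set $\sigma(J)$. There are at most $\exp(2N\Ent(\epsilon)+o(N))$ such choices. We sum the weights over the remaining choices in three stages.

First give each active woman a triple $(x,a,b)$: her husband's group, his label, and her own label. By the usual bound on multinomial coefficients, the number of ways to do so consistently with $\pi$ is at most
\[
\prod_{x,y,a,b}\Big(\frac{N_y}{N\pi(x,y,a,b)}\Big)^{N\pi(x,y,a,b)} .
\]

Next choose the husbands, treating the women in decreasing order of $a$. When a woman with triple $(x,a,b)$ is treated, every man of group $x$ still available in $\sigma(J)$ will receive a label at most $a$. So she has at most $NE_x(a)$ choices.

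Finally sum over the rival at each woman, allowing even her husband. The last two factors of her weight then sum to $g_y(b)$.

The total weight is therefore at most $\prod(q/\pi)^{N\pi}$. By \eqref{eq:mass} and $\sum\pi\ge1-\epsilon$,
\[
\prod(q/\pi)^{N\pi}=\exp\Big(-N\big(I+\textstyle\sum\pi-\sum q\big)\Big)\le\exp\big(N(\epsilon+10\omega-I)\big).
\]

It remains to account for the chain. Normalize the third stage to a probability measure. Call two men equivalent if they have the same type and claim, and let $r_e$ be the size of class $e$. There are $O(|\Gamma|)$ classes. Rivals are independent across women, and each is uniform within his class given that class.

Follow the chain from a given man. If $\ell_e$ men of class $e$ have been visited so far, a step into that class reaches a new man with probability $1-\ell_e/r_e\le\exp(-\ell_e/r_e)$. Hence the process that equals
\[
\exp\Big(\sum_e\frac{\ell_e(\ell_e-1)}{2r_e}\Big)
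\]
as long as the chain continues, and zero afterwards, is a supermartingale started at one. After $\ell$ distinct men, the exponent is at least $\ell^2/(2N)-O(|\Gamma|)$ by the Cauchy--Schwarz inequality. Summing over the starting man, a chain of at least $\beta N$ men has probability at most $N\exp(-\beta^2N/2+O(|\Gamma|))$. \qed

\subsection{Proof of Proposition \ref{prop:limit}}

We check the hypotheses of proposition \ref{prop:closure}. Note that $\|\pi-q\|_1\to0$. By tightness, pass to a subsequence along which $E_x\to n_xF_x$ weakly for each $x\in\cX$, where $F_x$ is a distribution function. Assume also that the $(x,y)$-marginal of $\pi$ converges to a matrix $\nu$, which has total sum one. By Helly's theorem, assume that $G^N_y$ converges to a right-continuous nondecreasing function $G_y$ at its continuity points.

\underline{Step 1: the inequality for $G$.}
Using compactly supported cutoffs and the local uniform convergence of $M^N$, we get $\liminf H_y(v)\ge A_y[F](v)$. So $G_y\le e^{-A_y[F]}$ at continuity points, and in particular $G_y(-\infty)=0$.

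The measures $q$ are tight, and their mass on type $y$ tends to $m_y$. Proposition \ref{prop:count}$(i)$ therefore gives $G_y(+\infty)=1$. It also shows that the measures $\gamma_y$ with mass $g_y(b)$ at each $b\in\Gamma$ converge weakly to $dG_y$.

\underline{Step 2: the inequality for $F$.}
Let $u<u'$ be continuity points of $F_x$ with $F_x(u)>0$, and let $u_\eta,u'_\eta$ be these numbers rounded down to the grid. The set where the group is $x$ and $u<a\le u'$ has $\pi$-mass $E_x(u')-E_x(u)$. Its $q$-mass is at least
\[
E_x(u)\sum_y\frac{N_y}N\int\big(M^N_{xy}(u_\eta,v)-M^N_{xy}(u'_\eta,v)\big)\,d\gamma_y(v).
\]
The integrands are nonnegative and converge locally uniformly. Hence
\[
F_x(u')-F_x(u)\ge F_x(u)\sum_ym_y\int\big(M_{xy}(u,v)-M_{xy}(u',v)\big)\,dG_y(v).
\]
Letting $u'\to\infty$ shows that $B=B_x[G]$ is finite at $u$. By dominated convergence, $B$ is continuous on $[u,\infty)$ and vanishes at infinity. The inequality now reads
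\[
F_x(u')/F_x(u)\ge1+B(u)-B(u').
\]
Multiply it along a sequence of continuity points $u=u_0<\dots<u_k$. Let $u_k\to\infty$ and let the increments of $B$ tend to zero. We obtain $1/F_x(u)\ge e^{B(u)}$. The inequality $F_x\le e^{-B}$ is trivial where $F_x=0$.

\underline{Step 3: match frequencies.}
Fix $C$. Telescoping in $a$,
\[
\sum_{|a|,|b|\le C}q(x,y,a,b)\le\frac{N_y}N\int_{|v|\le C}\int_{u\le C}M^N_{xy}\big(\max(u,-C)-\eta,v\big)\,dE_x(u)\,d\gamma_y(v).
\]
On this closed region the integrand converges uniformly to a bounded continuous function that is at most $M_{xy}(u,v)$. So the upper limit of the right side is at most $\mu_{xy}[F,G]$. Letting $C\to\infty$, tightness gives $\nu\le\mu[F,G]$.

Proposition \ref{prop:closure} now applies. Since $F_x$ is continuous, $E_x$ converges uniformly. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{pf:all}

Fix an integer $\kappa>R$. Call a stable outcome \emph{admissible} if $|\psi(u)|\le R$.

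\underline{Step 1: parameters.}
Fix $\delta\in(0,n_0/4)$ and make the following choices in order, independently of $N$.
\begin{itemize}
\item Choose $\zeta\in(0,\delta)$ with $2\Ent(\zeta)+\zeta\le\delta$.
\item Choose an integer $T_0\ge\max(\kappa,1/\delta)$ with $\delta\zeta\underline M(\kappa,-T_0)>12$. Take it so large that w.h.p.\ every admissible outcome has at most $\zeta N/3$ men with $u_i<-T_0$. This is possible by proposition \ref{prop:apriori}$(iii)$.
\item Choose an integer $T>T_0$ with $\overline M(T,-T_0)+\overline M(-T_0,T)\le\zeta/6$. Call a pair \emph{rare} if its feasible set contains $(T,-T_0)$ or $(-T_0,T)$. W.h.p.\ at most $\zeta N/3$ pairs are rare.
\item Choose a mesh $\eta\le\delta$ such that \eqref{eq:grid} holds with $\omega=\delta$ for all large $N$.
\end{itemize}

Split the men of type $0$ deterministically into blocks with sizes between $2\delta N$ and $5\delta N$. In an admissible outcome, at least half the men of some block have $u_i\le R$. Let $S$ be the set of these men. Then $\delta N\le|S|\le5\delta N$, and $S$ belongs to a deterministic list of at most $N2^{5\delta N}$ sets.

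\underline{Step 2: from an outcome to a diagram.}
Fix an admissible outcome $(\sigma,u,v)$. Let $J_0$ be the set of women who belong to no rare pair and whose husband has $u_i\ge-T_0$. Let $\mathcal A$ be the set of vectors $a\in(\Gamma\cup\{\infty\})^N$ with $a_i>u_i$ for all $i$ and $a_i=\infty$ outside $\sigma(J_0)$. The claims associated with any $a\in\mathcal A$ satisfy $c_i>u_i$ and $c_i\ge-T_0$.

For $a\in\mathcal A$ and $j\in J_0$, let $b_j$ be the largest $b\in\eta\Z$ with $b\ge-T_0$ such that $(c_i,b)\in\cF_{ij}$ for some $i\ne\sigma(j)$, if there is such a $b$. In that case put
\[
\Theta(a)_{\sigma(j)}=\min\{a'\in\eta\Z:(a',b_j)\notin\cF_{\sigma(j)j}\}.
\]
All other coordinates of $\Theta(a)$ are $\infty$.

Since $j$ is in no rare pair, $b_j<T$ and $\Theta(a)_{\sigma(j)}\le T$. Stability and $c_i>u_i$ give $b_j\le v_j$. So $(u_{\sigma(j)},b_j)$ is feasible for the couple, and $\Theta(a)_{\sigma(j)}>u_{\sigma(j)}$. Thus $\Theta$ maps the finite set $\mathcal A$ into itself. It is monotone, so iterating from $(\infty,\dots,\infty)$ reaches a fixed point $a$.

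Let $J$ be the set of women for whom $b_j$ is defined at this fixed point. Fewer than $\zeta N/3$ women of $J_0$ lie outside $J$. Otherwise, take $\lceil\zeta N/3\rceil$ of them and remove their husbands from $S$. At least $\delta N/2$ men remain, all with $c_i\le\kappa$, and this contradicts proposition \ref{prop:apriori}$(ii)$ at $(\kappa,-T_0)$.

Choose as rival at $j$ a man who attains $b_j$. We obtain a diagram with at most $\zeta N$ inactive women, whose couples are couples of $\sigma$. For every $j\in J$ it satisfies
\begin{equation}\label{eq:real}
\begin{gathered}
(a_{\sigma(j)}-\eta,b_j)\in\cF_{\sigma(j)j},\qquad(a_{\sigma(j)},b_j)\notin\cF_{\sigma(j)j},\\
(c_{\rho(j)},b_j)\in\cF_{\rho(j)j},\qquad(c_i,b_j+\eta)\notin\cF_{ij}\ \text{ for all }i\ne\sigma(j).
\end{gathered}
\end{equation}

\underline{Step 3: the union bound.}
For a fixed diagram, the conditions \eqref{eq:real} are independent across pairs. Recall that $1-P^N=e^{-M^N/N}$. The conditions on the husband have probability at most $\Delta^1/N$. Those on the rival have probability at most $(\Delta^2/N)e^{-M^N(c_{\rho(j)},b_j+\eta)/N}$. The condition on any other man $i$ has probability $e^{-M^N(c_i,b_j+\eta)/N}$. So \eqref{eq:real} has probability at most
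\[
w\prod_{j\in J}e^{M^N(c_{\sigma(j)},b_j+\eta)/N}\le C_\delta\,w,
\]
where $C_\delta$ does not depend on $N$.

Apply proposition \ref{prop:count}$(ii)$ with $s=16\delta$ and $\beta=0$, and sum over $S$. Since $5\log2+1+10<16$, w.h.p.\ every diagram produced in step 2 has $I\le16\delta$.

\underline{Step 4: tightness.}
Now let $\delta=\delta_N\to0$ slowly. By a diagonal argument, there are events of probability tending to one on which the conclusions of steps 1--3 hold for $\delta_N$, and on which each instance of proposition \ref{prop:apriori} with rational parameters holds for all large $N$. Take any sequence of realizations in these events, with $N\to\infty$, and any admissible outcomes. We show that the resulting profiles are tight.

Since $a_i>u_i$ and $b_j\le v_j$, proposition \ref{prop:apriori}$(iii)$ controls the lower tail of $a$ and the upper tail of $b$.

The cap controls the lower tail of $b$. Each term of $I$ is at least $q/2-\pi\log2$, and group $*$ has $\pi$-mass at most $5\delta$. So its $q$-mass is at most $2(16\delta+5\delta\log2)\le40\delta$. On the other hand $E_*(a)\ge\delta$ for $a\ge\kappa$. Summing over $a>\kappa$ gives
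\[
\sum_y\frac{N_y}N\sum_{b\in\Gamma}g_y(b)\big(M^N_{0y}(\kappa,b)-M^N_{0y}(T,b)\big)\le40 .
\]
Fix a large integer $C$, and keep only the terms with $-T_0\le b<-C$. For these, $M^N_{0y}(T,b)\le1$. By proposition \ref{prop:count}$(i)$,
\[
\frac{N_y}N\big(M^N_{0y}(\kappa,-C)-1\big)\big(G^N_y(-C)-G^N_y(-T_0)\big)\le40 .
\]
Also $G^N_y(-T_0)\le\exp(-\delta M^N_{0y}(\kappa,-T_0))\le e^{-12/\zeta}\to0$. Therefore
\[
\limsup G^N_y(-C)\le\frac{40}{m_y\big(M_{0y}(\kappa,-C)-1\big)},
\]
which tends to zero as $C\to\infty$. Proposition \ref{prop:count}$(i)$ now controls the lower tail of $b$ under $q$, and hence under $\pi$.

Finally, if $a_{\sigma(j)}\ge C'+1$ and $b_j\ge-C$, then \eqref{eq:real} gives $(C',-C)\in\cF_{\sigma(j)j}$. So proposition \ref{prop:apriori}$(i)$ controls the upper tail of $a$.

\underline{Step 5: conclusion.}
By proposition \ref{prop:limit} and theorem \ref{thm:limit}, there is $K$ such that, along a subsequence, $\hat\mu\to\mu(K)$ and $E_x\to n_xF^K_x$ uniformly. Since $u_i<c_i$, we have $(N_x/N)\hat F_x\ge E_x$.

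The tail bounds in step 4 depend only on $R$, $M$, $n$ and $m$. Choose $R'$ so that they bound the limiting mass of $\{|a|>R'\}$ by less than $n_0/2$. Then $|K|\le R'$.

If the theorem failed for this $R'$ and some $\epsilon$, we could choose the sequence in step 4 so that every outcome violates its conclusion. This contradicts the convergence just proved. \qed

\subsection{Proof of Theorem \ref{thm:attain}}\label{pf:attain}

Fix $K$, take $N\ge2$, and set aside one woman $j_0$. Given $u\in\R^N$, put $v_j=\max_i\cV_{ij}(u_i)$ for every woman, and call $(i,j)$ \emph{tight} if $i$ attains this maximum. Any perfect matching made of tight pairs is stable with payoffs $(u,v)$.

\underline{Step 1: payoffs.}
Let $\mathcal D(u)$ be the set of demand vectors $d\in\R^N$ obtained when each woman $j\ne j_0$ spreads one unit over her tight men. This correspondence has a closed graph and nonempty compact convex values. We find $u$ with $\psi(u)=K$ and $d\in\mathcal D(u)$ with $d_i=(N-1)/N$ for all $i$.

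Let $\tau=\max_{i,i',j}\cU_{ij}\circ\cV_{i'j}$. This is an increasing homeomorphism with $\tau(t)\ge t$. If $d_i>0$, then $u_i\le\tau(\min u)$. Choose $C$ with $\tau(-C)<K$ and $\tau(K)<C$. Let $\chi(u)$ be the projection of $K-\psi(u)$ on $[-1/4,1/4]$, and put
\[
z_i=d_i-\frac{N-1}N+\chi(u),\qquad\text{so that}\qquad\sum_iz_i=N\chi(u).
\]
Apply Kakutani's theorem to the correspondence that sends $(u,d)$ to $\{\mathrm{proj}(u+z)\}\times\mathcal D(u)$, where the projection is on $[-C,C]^N$. At a fixed point, $z_i\ge0$ if $u_i>-C$, and $z_i\le0$ if $u_i<C$. In particular $u_i>-C$ implies $d_i>0$. Hence $\max u\le\tau(\min u)$.

If $\min u=-C$, then $\max u<K<C$. So $\chi(u)>0$ and all $z_i\le0$, which is impossible. If $\max u=C$, then $\min u>K>-C$. So $\chi(u)<0$ and all $z_i\ge0$, which is also impossible. Hence $z=0$. This gives $\chi(u)=0$ and $d_i=(N-1)/N$, as required.

\underline{Step 2: a stable matching.}
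By step 1, any $k\ge1$ women other than $j_0$ have together at least $kN/(N-1)>k$ tight men. Let $r$ be a man of type $0$ with $u_r=K$. By Hall's theorem, there is a tight matching $\sigma$ of the women $j\ne j_0$ with the men $i\ne r$.

We choose rivals by growing a set of reached men, starting from $\{r\}$. If $k\ge1$ men are unreached, their wives have more than $k$ tight men. So one of these wives, say $j$, is tight with a reached man. Make him $\rho(j)$, and declare $\sigma(j)$ reached. At the end, the chain from every man leads to $r$.

Let $i_0$ be tight with $j_0$, and let $i_0,i_1,\dots,i_\ell=r$ be his chain. Match $j_0$ with $i_0$, and match the wife of $i_t$ with $i_{t+1}$ for each $t<\ell$. The result $\sigma'$ is a tight perfect matching. So $(\sigma',u,v)$ is stable, and $\sigma'$ differs from $\sigma$ at only $\ell+1$ women.

\underline{Step 3: the diagram.}
Work on the event in assumption \ref{ass:smooth}$(i)$. Every woman has $v_j\ge\cV_{rj}(K)\ge-O(L)$. Every man is tight with some woman, so $u_i\le O(L^2)$. Some woman $j$ is tight with $r$, so $u_i\ge\cU_{ij}(\cV_{rj}(K))\ge-O(L^2)$. Hence all payoffs are $O(L^3)$.

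Take $T=\lceil L^3\log N\rceil$ and $1/\eta=\lceil L\log N\rceil$. Then $L\eta\to0$ and $|\Gamma|^2\log N=o(N)$.

We check \eqref{eq:grid}. Shifting both arguments by $\eta$ changes $-\partial_uP^N$ by a factor between $e^{-2L\eta}$ and $e^{2L\eta}$. The same holds for $1-P^N(u,v)=\int_{-\infty}^u-\partial_uP^N(t,v)\,dt$. So $-\partial_uM^N=-N\partial_uP^N/(1-P^N)$ changes by a factor at most $e^{4L\eta}$. Integrating from $u$ to $\infty$ gives \eqref{eq:grid} with $\omega=e^{4L\eta}-1\to0$.

Let $S=\{r\}$, and let $\kappa$ be the smallest grid point greater than $K$. Let $J$ consist of all women but $j_0$, with the husbands $\sigma$ and rivals $\rho$ of step 2. Choose the labels so that
\[
u_i\in[a_i-\eta,a_i)\ \text{ for }i\ne r,\qquad v_j\in[b_j,b_j+\eta)\ \text{ for }j\in J.
\]
This diagram has the following two properties.
\begin{itemize}
\item[(P1)] Every chain leads to $r$, and the numbers defined recursively by $u_r=K$, $v_j=\cV_{\rho(j)j}(u_{\rho(j)})$ and $u_{\sigma(j)}=\cU_{\sigma(j)j}(v_j)$ lie in the intervals above.
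\item[(P2)] $(c_i,b_j+\eta)\notin\cF_{ij}$ for all $j\in J$ and $i\notin\{\sigma(j),\rho(j)\}$.
\end{itemize}

\underline{Step 4: the union bound.}
Fix $r$ and a diagram of this form in which every chain leads to $r$. Reveal the feasible sets one woman at a time, in order of distance from $r$. When woman $j$ is reached, the recursion in (P1) has already determined $t=u_{\rho(j)}$, and her feasible sets are independent of what has been revealed. Write $a=a_{\sigma(j)}$, $b=b_j$ and $c=c_{\rho(j)}$, and suppose that (P1) has held so far. Then $|t-c|\le\eta$.

By assumption \ref{ass:smooth}$(ii)$, the event $v_j\in[b,b+\eta)$ has conditional probability
\[
P^N(t,b)-P^N(t,b+\eta)\le e^{L\eta}\big(P^N(c,b)-P^N(c,b+\eta)\big)\le e^{L\eta}\,\frac{\Delta^2(c,b)}N\,e^{-M^N(c,b+\eta)/N}.
\]
Given such a $v_j$, the event $u_{\sigma(j)}\in[a-\eta,a)$ has conditional probability
\[
P^N(a-\eta,v_j)-P^N(a,v_j)\le e^{L\eta}\big(P^N(a-\eta,b)-P^N(a,b)\big)\le e^{L\eta}\,\frac{\Delta^1(a,b)}N\,e^{-M^N(a,b+\eta)/N}.
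\]
Property (P2) supplies the remaining factors of $G^N(b+\eta)$. So (P1) and (P2) hold with probability at most $e^{2L\eta N}w=e^{o(N)}w$.

Apply proposition \ref{prop:count}$(ii)$ with $\epsilon=1/N$, and sum over $r$. For every fixed $s>0$, w.h.p.\ the diagram of step 3 has $I<s$ and has no chain of $sN$ or more men.

\underline{Step 5: conclusion.}
By a diagonal argument, there are events of probability tending to one on which $I\to0$ and $\ell/N\to0$. We may also assume that the profiles are tight on these events, by proposition \ref{prop:apriori}$(iii)$ applied to the stable outcome $(\sigma',u,v)$.

Take any sequence of realizations in these events. Proposition \ref{prop:limit} gives a subsequence and a limit equilibrium $(F,G)$. Since $\eta\to0$, we have $\hat F_x\to F_x$ uniformly. Since $\ell/N\to0$, the match frequencies of $\sigma'$ converge to $\mu[F,G]$. Finally, $\psi(u)=K$ and the continuity of $F_0$ give $F_0(K)=1/2$. By theorem \ref{thm:limit}, $(F,G)=(F^K,G^K)$. The limit does not depend on the subsequence, which proves the theorem. \qed

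\subsection{Proof of Corollary \ref{cor:sorting}}\label{pf:sorting}

Let the types be $0$ and $1$. Exchanging them on both sides maps a limit equilibrium to a limit equilibrium. Limit equilibria are totally ordered, so $F_0=F_1$, and then $G_0=G_1$. The share of same-type couples in $\mu(K)$ is $2\mu_{00}(K)$, and $\mu_{00}+\mu_{01}=1/2$.

\underline{Part $(i)$.}
Here $M_{xy}$ does not depend on the types, so $\mu_{00}(K)=1/4$. Adding $t$ to all men's payoffs and subtracting $\lambda t/(1-\lambda)$ from all women's payoffs preserves stability. So every stable matching is supported by payoffs with $\psi(u)=0$, and theorem \ref{thm:all} applies.

\underline{Part $(ii)$.}
By \eqref{eq:system}, there is $p\in[0,1]$ such that
\[
-\log F^K_0(K+t)=(\log2)\big(pe^{-\lambda t}+(1-p)e^{-\lambda't}\big).
\]
Let $U\sim F^K_0$. Then $U-K$ has median zero and a doubly exponential lower tail, uniformly in $K$. So $\mathbb Ee^{-\lambda U}\asymp e^{-\lambda K}$, and likewise for $\lambda'$. Here $\asymp$ means that the ratio lies between two positive constants that do not depend on $K$. The same reasoning applies to $G^K_0$, whose median we call $K^*$. Therefore
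\[
\mu_{00}(K)\asymp e^{-\lambda K-(1-\lambda)K^*},\qquad\mu_{01}(K)\asymp e^{-\lambda'K-(1-\lambda')K^*}.
\]
These two numbers sum to $1/2$, so $K^*\to\mp\infty$ as $K\to\pm\infty$. Their ratio is of order $e^{(\lambda'-\lambda)(K-K^*)}$. Hence $2\mu_{00}(K)$ tends to $1$ as $K\to+\infty$ and to $0$ as $K\to-\infty$. By continuity it takes every value in $(0,1)$.

Choose finitely many values of $K$ whose shares are $\epsilon/2$-dense in $[0,1]$, and apply theorem \ref{thm:attain} to each of them with tolerance $\epsilon/4$. \qed

\end{document}
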